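# A Short Proof of Fully Dynamic Embedding into ℓ_p Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem et al. (2025) showed that the metric of a graph under edge insertions and deletions can be embedded into $\ell_p$ with expected distortion $O(\log n)^{2q}O(\log(nW))^{q-1}$, update time $m^{1/q+o(1)}$, and query time $O(q\log(nW)\log n)$. Their proof goes inside the recursive tree embedding of Forster, Goranci, and Henzinger to show that each of its paths has a heavy edge. We prove the same theorem, for all $p$, $q$, and $W$, using only the height and stretch of that tree embedding. Heavy edges can be created at query time in any shallow tree: shift all depths by one random integer, and give each edge the truncated bitwise XOR of the depths of its endpoints. The analysis consists of two elementary lemmas, and the algorithm keeps one tree in place of $\Theta(\log n)$.

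## 1. Introduction

An embedding into $\ell_p$ represents the vertices of a graph by vectors, so that geometric tools can be applied to shortest-path distances. For a fixed graph, distortion $O(\log n)$ is achievable (Bourgain, 1985) and in general necessary (Linial et al., 1995). When the graph changes, one would like to keep such a representation current without recomputing it.

Forster et al. (2021) achieved this for embeddings into random trees. For $\ell_p$ targets, Banihashem et al. (2024) handled graphs whose weights only increase. Banihashem et al. (2025) then allowed both insertions and deletions, by computing the vector of a vertex only when it is queried.

The last result builds on the dynamic trees of Forster et al. (2021). Its difficulty lies in the passage from trees to vectors: a query sees only one root path, yet distant vertices must receive distant vectors. Banihashem et al. (2025) resolve this by proving that these particular trees are *edge dominant*, meaning that one edge of each path carries an $\Omega(3^{-q})$ fraction of its length. This takes a structural study of how the recursion glues forests together, followed by an induction over its levels (their Appendix C). We know of no other proof of their theorem. In this paper we show that no such structure is needed.

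### 1.1. Our Results

We consider an undirected graph with $n$ vertices, at most $m$ edges, and weights in $\{1,\dots,W\}$, updated by an oblivious adversary. Vertices in different components are at a fixed large distance $W'$. We give a new proof of the following theorem.

**Theorem 1.1** (Banihashem et al., 2025, Theorem 1.1). *For every integer $q\ge 2$ and every $p\in[1,\infty]$, a randomized fully dynamic algorithm maintains a map $\rho:V\to\mathbb R^k$, with $k=O(\log n)$, that has the following guarantees.*

- ***Distortion.*** *After each update, all distinct $u,v\in V$ satisfy*
$$1\le \frac{\mathbb E\,\|\rho(u)-\rho(v)\|_p}{d_G(u,v)}\le O(\log n)^{2q}\,O(\log(nW))^{q-1}.$$
- ***Non-contractivity.*** *After each update, with high probability, $\|\rho(u)-\rho(v)\|_p\ge d_G(u,v)$ for all pairs at once.*
- ***Update time.*** *With high probability, updates take amortized time $m^{1/q+o(1)}$.*
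- ***Query time.*** *Any vector $\rho(v)$ can be computed in time $O(q\log(nW)\log n)$.*

As in the original statement, the update time is written without the factor $O(\log(nW))^{4q-3}$ in the bound of Forster et al. (2021). The original algorithm runs $\Theta(\log n)$ copies of their data structure and ours runs one, so our update bound is at least as good for every $q$ and $W$.

Apart from Hoeffding's inequality, the only result we import is the main theorem of Forster et al. (2021), stated below as Theorem 3.1. The original proof rests on the same guarantees. We use none of the properties that Banihashem et al. (2025) establish on top of them.

### 1.2. Overview of Techniques

**Recap of the earlier approach.** Banihashem et al. (2025) multiply each tree edge by a random number in $\{1,2\}$ and take the resulting depth of a vertex as a coordinate. Their key observation, which we keep, is that the noise on one edge separates the ends of a path by about the weight of that edge, whatever happens on the other edges. Noise on many light edges mostly cancels. On two branches of $h$ unit edges, the tips end up about $\sqrt h$ apart rather than $2h$. This is the reason they prove edge dominance.

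**Saving a logarithm.** The theorem allows a loss of $O(\log n)$ over the stretch of the tree. The original proof spends it on comparing norms in $\mathbb R^k$. We avoid that expense by noting that a heavy edge separates a pair in a constant fraction of the coordinates, so scaling by $k^{-1/p}$ loses only a constant. For polynomial weights this already finishes the proof: in a tree of height $h$, the heaviest edge of a path carries a $1/(2h)$ fraction of its length, and $h=O(q\log n)$.

**Creating heavy edges.** For general weights, we lay a randomly shifted ruler along the depth axis, with a mark of size $2^j$ at each multiple of $2^j$. Each edge is reweighted to about the size of the largest mark it covers. A vertical path of length $L$ must cover a mark larger than $L/2$, so it now has a heavy edge. On the other hand, an edge grows by a factor $t$ with probability only $O(1/t)$. Truncating the growth at a large factor $N$ therefore rarely has any effect, and it bounds the expected growth by $O(\log N)$. The largest mark on an edge is, up to a factor of two, the XOR of the shifted depths of its endpoints. The ingredients of this step are classical, and Appendix A gives their sources.

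## 2. Preliminaries

**Notation.** We assume $n\ge2$ and fix an integer $W'\ge nW$. For vertices in the same component of $G=(V,E)$, $d_G(u,v)$ is their shortest-path distance. For all other pairs it is $W'$. Thus $d_G$ is a metric whose nonzero values lie in $[1,W']$.

For a non-root node $x$ of a rooted tree $T$, we write $\pi(x)$ for its parent and $w_x$ for the weight of the edge $\{x,\pi(x)\}$. The set $P_v$ consists of $v$ and its ancestors, excluding the root. The symmetric difference $P_{u,v}=P_u\triangle P_v$ indexes the edges between $u$ and $v$, so $d_T(u,v)=\sum_{x\in P_{u,v}}w_x$. The *height* of $T$ is $\max_v|P_v|$. We write $A\oplus B$ for the bitwise XOR of nonnegative integers, and set $1/p=0$ when $p=\infty$.

**Dynamic model.** The graph starts empty, and the sequence of updates is fixed before the algorithm draws its random bits. "With high probability" means with probability at least $1-n^{-a}$, where $a\ge1$ is any integer constant chosen in advance. Arithmetic and bitwise operations on $O(\log(nW'))$-bit numbers take constant time.

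## 3. Fully Dynamic Embedding

We start from the following published result.

**Theorem 3.1** (Forster et al., 2021, Theorem 4.2). *For every integer $q\ge2$, a randomized fully dynamic algorithm maintains a rooted weighted forest $F$ of height $O(q\log(nW))$ whose nodes include $V$. Vertices in different components of $G$ lie in different trees of $F$. Vertices $u,v$ in the same component satisfy*
$$d_F(u,v)\ge d_G(u,v)\qquad\text{and}\qquad\mathbb E[d_F(u,v)]\le\alpha_q\,d_G(u,v),$$
*where $\alpha_q=O(\log n)^{2q-1}O(\log(nW))^{q-1}$. With high probability, the amortized update time is $m^{1/q+o(1)}O(\log(nW))^{4q-3}$.*

Like Banihashem et al. (2025), we read $F$ through its parent pointers and edge weights, and we attach its roots to a new root $s$ by edges of weight $W'$. We also replace each weight $w$ of $F$ by $\min\{\lfloor w\rfloor+1,W'\}$. The resulting tree $T$ has integer weights in $[1,W']$. It need not be stored, since both changes can be made while reading a root path.

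Fix an integer $h=\Theta(q\log(nW))$ that bounds the height of $T$, and put $\alpha=\alpha_q+2h$. Since $2\le q\le 2^q$, we still have $\alpha=O(\log n)^{2q-1}O(\log(nW))^{q-1}$.

**Lemma 3.2.** *All $u,v\in V$ satisfy $d_T(u,v)\ge d_G(u,v)$ and $\mathbb E[d_T(u,v)]\le\alpha\,d_G(u,v)$.*

*Proof.* Let $u\ne v$. If their path in $T$ has an edge of weight $W'$, then $d_T(u,v)\ge W'\ge d_G(u,v)$. Otherwise it is a path of $F$ whose weights have only increased, and the first claim again follows.

The path has at most $2h$ edges. If $u$ and $v$ are connected in $G$, then $d_T(u,v)\le d_F(u,v)+2h$ and $d_G(u,v)\ge1$. If they are not, then $d_T(u,v)\le 2hW'=2h\,d_G(u,v)$. Both cases give the second claim. □

We assume from now on that $h\le n^2$. In the remaining case a query has enough time to run Dijkstra's algorithm, and no tree is needed (Appendix B). Set
$$k=\lceil 8(a+2)\ln n\rceil,\qquad N=2hn^{a+2},$$
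and let $M$ be the smallest power of two that is at least $NW'$. Note that $\ln N=O(\log n)$.

Draw one shift $\theta\in\{0,\dots,M-1\}$ and, for each node $x\ne s$, a vector $\sigma_x\in\{-1,1\}^k$, all uniformly and independently. Let $D_x=\theta+d_T(s,x)$ be the shifted depth of $x$. The embedding is
$$\boxed{\ \lambda_x=\min\{D_x\oplus D_{\pi(x)},\ Nw_x\},\qquad \rho(v)=32\,k^{-1/p}\sum_{x\in P_v}\lambda_x\sigma_x.\ }\tag{1}$$

**Algorithm 1:** Embedding into $\ell_p$ from one dynamic forest.

```
Function Init():
    Start the forest algorithm of Theorem 3.1
    Draw θ uniformly from {0, ..., M−1}

Function Update(e):
    Pass the insertion or deletion of e to the forest algorithm

Function Query(v):
    List P_v by following parent pointers
    D ← θ;  z ← the zero vector of length k
    for each x in P_v, from the top down, do
        if x has no sign vector then draw σ_x and store it with x
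        z ← z + min{ D XOR (D + w_x), N·w_x } · σ_x
        D ← D + w_x
    return 32 · k^(−1/p) · z
```

*Remark 3.3.* Drawing $\sigma_x$ on first use gives the same distribution as drawing it when $x$ is created. Because the vector is then stored, all queries between two updates evaluate the same map $\rho$. A vertex that the forest algorithm has not yet touched is treated as a one-node tree of $F$.

## 4. Analysis

We now prove Theorem 1.1. An update costs one update of the forest. A query spends $O(k)$ time on each of at most $h$ nodes, for a total of $O(q\log(nW)\log n)$.

For the distortion, fix a time step and distinct $u,v\in V$. Neither the adversary nor the forest algorithm sees $\theta$ or the signs, so these remain independent and uniform when we condition on $T$. The common ancestors of $u$ and $v$ cancel in (1), leaving
$$\rho(u)-\rho(v)=32\,k^{-1/p}\sum_{x\in P_{u,v}}y_x\sigma_x,\tag{2}$$
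where $y_x=\lambda_x$ for $x\in P_u$ and $y_x=-\lambda_x$ for $x\in P_v$. The first lemma controls the coefficients of this sum, and the second controls its norm.

**Lemma 4.1.** *For every fixed $T$, the following hold over the choice of $\theta$.*

1. *Each node $x\ne s$ has $\mathbb E[\lambda_x]\le(1+2\ln N)\,w_x$.*
2. *With probability at least $1-2h/N$, some $x\in P_{u,v}$ has $\lambda_x\ge d_T(u,v)/4$.*

*Proof.* Write $r_x=D_x\oplus D_{\pi(x)}$ and $I_x=(D_{\pi(x)},D_x]$. For any $b\in\{1,2,4,\dots\}$,
$$r_x\ge b\iff\lfloor D_x/b\rfloor\ne\lfloor D_{\pi(x)}/b\rfloor\iff I_x\text{ contains a multiple of }b.\tag{3}$$
Given $t\in[1,N]$, let $b$ be the largest power of two not exceeding $tw_x$. Then $b\le NW'\le M$, so $b$ divides $M$ and $\theta$ is uniform modulo $b$. Each of the $w_x$ integers in $I_x$ is therefore a multiple of $b$ with probability $1/b$. By (3),
$$\Pr[r_x\ge tw_x]\le\Pr[r_x\ge b]\le w_x/b\le 2/t.\tag{4}$$
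Hence $\mathbb E[\lambda_x]=w_x\int_0^N\Pr[r_x\ge tw_x]\,dt\le(1+2\ln N)\,w_x$, which proves the first part.

For the second part, let $c$ be the lowest common ancestor of $u$ and $v$. By symmetry, assume that $L=d_T(c,u)\ge d_T(u,v)/2$. Let $b$ be the largest power of two not exceeding $L$. The intervals $I_x$ with $x\in P_u\setminus P_v$ partition $(D_c,D_u]$, which has length $L$, so one of them contains a multiple of $b$. By (3), the corresponding node has
$$r_x\ge b\ge L/2\ge d_T(u,v)/4.$$
Finally, by (4) with $t=N$ and a union bound, $\lambda_x=r_x$ for all of the at most $h$ nodes of $P_u$, except with probability at most $2h/N$. □

**Lemma 4.2.** *Let $y=(y_x)$ be a fixed real vector, and let $Y=k^{-1/p}\sum_x y_x\sigma_x$ for independent uniform $\sigma_x\in\{-1,1\}^k$. Then $\|Y\|_p\le\|y\|_1$ always, and $\|Y\|_p\ge\|y\|_\infty/4$ with probability at least $1-e^{-k/8}$.*

*Proof.* The first bound is the triangle inequality, since $\|\sigma_x\|_p=k^{1/p}$.

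For the second, choose $z$ with $|y_z|=\|y\|_\infty$ and condition on all sign vectors other than $\sigma_z$. Coordinate $i$ of $\sum_x y_x\sigma_x$ is then $C_i\pm y_z$, where $C_i$ is fixed and the $k$ signs are independent and fair. At least one of the two values has magnitude at least $|y_z|$. By Hoeffding's inequality, at least $k/4$ coordinates reach this magnitude, except with probability at most $e^{-2(k/4)^2/k}=e^{-k/8}$. When they do,
$$\|Y\|_p\ge k^{-1/p}(k/4)^{1/p}|y_z|\ge|y_z|/4.\qquad\square$$

**Upper bound on expected distance.** By (2) and Lemma 4.2, $\|\rho(u)-\rho(v)\|_p\le32\sum_{x\in P_{u,v}}\lambda_x$. Average over $\theta$ using Lemma 4.1, and then over $T$ using Lemma 3.2. This gives
$$\mathbb E\,\|\rho(u)-\rho(v)\|_p\le32(1+2\ln N)\,\alpha\,d_G(u,v)=O(\log n)^{2q}O(\log(nW))^{q-1}\,d_G(u,v).$$

**Non-contractivity.** The vector $y$ in (2) depends only on $T$ and $\theta$, so we may apply Lemma 4.1 and then Lemma 4.2. Except with probability at most $2h/N+e^{-k/8}\le2n^{-a-2}$,
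$$\|\rho(u)-\rho(v)\|_p\ge 8\max_{x\in P_{u,v}}\lambda_x\ge2\,d_T(u,v)\ge2\,d_G(u,v).\tag{5}$$
There are fewer than $n^2/2$ pairs, so (5) holds for all of them with probability at least $1-n^{-a}$.

**Lower bound on expected distance.** Since (5) holds with probability at least $1/2$, we have $\mathbb E\,\|\rho(u)-\rho(v)\|_p\ge d_G(u,v)$. This completes the proof of Theorem 1.1. □

*Remark 4.3.* The exponent $p$ enters the algorithm only through the final scalar $k^{-1/p}$, and the events used to prove (5) do not depend on it. One data structure therefore serves all $p\in[1,\infty]$ at once.

## 5. Conclusion

We have derived the fully dynamic $\ell_p$ embedding theorem from the height and stretch of a dynamic tree embedding alone. Formula (1) turns any such embedding of height $h$ into an embedding in $O(\log n)$ dimensions, with a loss of $O(\log(nh))$ over the stretch of $T$ and no added work during updates. Future constructions of shallow dynamic trees can thus be used directly, without checking whether they are edge dominant.

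## A. Further Related Work

**Static embeddings of trees.** Sharper distortion bounds are known for a fixed tree (Linial et al., 1998; Matoušek, 1999). Summing random edge labels along a root path, as in (1), is a standard form of tree embedding. Lee et al. (2012) use it, together with concentration over the coordinates, for dimension reduction in $\ell_1$. Our proof does not invoke any of these results.

**Random shifts.** Cutting a graph at regularly spaced distances from a root, with a random offset, comes from the work of Klein et al. (1993) and Rao (1999). Randomly shifted dyadic grids are familiar from Arora (1998), and Chan (2002) uses XOR to find the dyadic scale that separates two integers. Our contribution is to combine these devices with truncation so that they replace edge dominance.

**Dynamic embeddings.** Dorkofikis & Probst Gutenberg (2026) recently obtained tree embeddings with optimal stretch $O(\log n)$ under insertions only or deletions only. Theorem 1.1 requires both kinds of update, so we work with the forest of Forster et al. (2021).

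## B. Omitted Proofs

**Theorem 1.1 when $h>n^2$.** In this case an update only records the change to $G$. A query computes all distances from $v$ by Dijkstra's algorithm and applies random signs to the classical Fréchet embedding:
$$\rho(v)=8\,k^{-1/p}\sum_{x\in V}d_G(v,x)\,\sigma_x.$$
This takes time $O(n^2+nk)=O(hk)$, as required.

For distinct $u,v$, put $y_x=d_G(u,x)-d_G(v,x)$. The triangle inequality and the choice $x=v$ give $\|y\|_\infty=d_G(u,v)$, and hence $\|y\|_1\le n\,d_G(u,v)\le\alpha\,d_G(u,v)$. By Lemma 4.2, $\|\rho(u)-\rho(v)\|_p$ is always at most $8\alpha\,d_G(u,v)$, and it is at least $2\,d_G(u,v)$ with probability at least $1-n^{-a-2}$. Non-contractivity and the lower bound on the expectation follow as in Section 4. □
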